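# No Split Taken Back: Incremental Trendlines That Compete with the Optimal Segmentation at Every Step

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An incrementally improving trendline shows $k$ segments at iteration $k$. It gains each segment by splitting an old one, using only the samples seen so far. Rahman et al. introduced these visualizations and showed how to make each split nearly the best next step. Good steps, however, can add up to a display that is arbitrarily worse than the best segmentation.

We give an algorithm with a global guarantee. Suppose that $m$ groups are sampled equally and independently, that the samples are sub-Gaussian with known parameter $\sigma$, and that $T_j\ge 4m$ samples have arrived by iteration $j$. With probability $1-\delta$, for all $k\ge2$ at once, the $k$th display has squared error
$$O\Big(\mathrm{OPT}_k+\sigma^2\ln(m/\delta)\max_{2\le j\le k}\frac{j}{T_j}\Big),$$
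where $\mathrm{OPT}_k$ is the error of the best unrestricted $k$-segment approximation. The means are arbitrary, the display has exactly $k$ segments, and an iteration takes $O(m)$ time apart from sampling. For every such schedule, every fixed $\gamma\in(0,1)$, large $m$ and $3\le k\le m^{1-\gamma}$, we prove that the sampling term is optimal up to constants at constant confidence. We also show that no constant-factor guarantee is possible for heatmaps.

## 1. INTRODUCTION

A chart that is redrawn from a growing sample keeps changing shape, and its viewer cannot tell which features will last. The IncVisage system of Rahman et al. [16] addresses this with one rule: a trendline gains one split per iteration, and no split is ever moved or removed. The rule steadies the display. It also makes the first splits permanent, although they are chosen from the fewest samples. This paper asks: ***can a trendline obey this rule and still be, at every moment, nearly as accurate as the best trendline with the same number of segments?***

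**Illustrative Example.** Consider the means
$$\underbrace{-1,\dots,-1}_{w},\ -\alpha,\ \alpha,\ \underbrace{1,\dots,1}_{w}\tag{1}$$
with $\alpha=1/w$. Three segments fit this sequence almost perfectly. The greedy algorithm *ISplit* of [16] first splits at the center, which is exactly the best first split. Its three-segment display is then worse than the optimum by a factor of $\Omega(w^2)$, even with no sampling error (Proposition 1).

**Open Questions.** The guarantee in [16] compares a display with the one-split refinements of the previous display. The experiments there suggest more: giving up the refinement rule barely reduced the error. This raises three questions. Does some algorithm have this property on all data? How much lasting damage do early, poorly informed splits cause? How should samples be spread over the iterations?

**Contributions.** We answer these questions up to constant factors, in the model of [16]: independent sub-Gaussian samples, drawn equally from all $m$ groups. Let $T_j$ be the number of samples drawn by iteration $j$, and let
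$$\psi_n=\max_{2\le j\le n} j/T_j .$$

1. *A global guarantee (Theorem 1).* Given $\sigma$ and at least four initial samples per group, our algorithm *ZSplit* produces displays $L_1,L_2,\dots$ such that, with probability $1-\delta$, for all $n\ge2$ and $k\le n$,
$$\mathrm{err}(L_n)\le\Big(1+\frac{Ck}{n}\Big)\mathrm{OPT}_k+C\sigma^2\ln(m/\delta)\,\psi_n .$$
Here $C$ is an absolute constant. The value our proof gives is very large.

2. *A matching lower bound for every schedule (Theorem 2).* For fixed $\gamma$, large $m$ and $3\le k\le m^{1-\gamma}$, every incremental algorithm has error $\Omega(\sigma^2\psi_k\ln m)$, with probability at least $0.9$, on some input with $\mathrm{OPT}_k=0$.

3. *The effect of the schedule (Section 3.5).* If the number of samples per iteration never increases, then $\psi_k=k/T_k$. In the range of item 2, this gives the minimax rate of an estimator that is told $k$ and sees all $T_k$ samples before placing any split.

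4. *A limit for heatmaps (Theorem 3).* In two dimensions, no constant factor is achievable, even with known means and $O(k^{1.6})$ blocks in place of $k$.

**Prior Work.** Constant-factor hierarchies are known for several clustering problems when the whole input is available in advance [5, 8, 14, 15]. Change-point methods produce nested segmentations of a fixed sample [6, 12]. To our knowledge, neither line gives a global guarantee for splits that must be committed while the sample is still growing. Section 4 credits the ideas we borrow from both.

**Outline.** Section 2 defines the problem. Section 3 develops the algorithm, its analysis and the lower bound. Section 4 discusses related work, and Appendix A treats heatmaps.

## 2. PROBLEM FORMULATION

### 2.1 Data and Sampling

There are $m\ge2$ groups. A sample $X$ from group $g$ has mean $\mu_g$ and satisfies $\mathbb E\,e^{\lambda(X-\mu_g)}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. The parameter $\sigma>0$ is known, all samples are independent, and $\mu\in\mathbb R^m$ is arbitrary.

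A *schedule* is a fixed sequence of integers $4\le t_1\le\dots\le t_m$. By iteration $i$, exactly $t_i$ samples have been drawn from each group, so $T_i=mt_i$. Our algorithm does not need to know the schedule in advance.

### 2.2 Incremental Visualizations

The interval $(u,v]$ consists of the groups $g$ with $u<g\le v$. A *cut* $x\in\{1,\dots,m-1\}$ separates groups $x$ and $x+1$. It is *inside* $(u,v]$ if $u<x<v$.

A *$k$-segment approximation* $L$ consists of $k-1$ distinct cuts and a value for each resulting segment. If it shows the value $\nu_g$ at group $g$, its error is
$$\mathrm{err}(L)=\frac1m\sum_g(\mu_g-\nu_g)^2 .$$
Let $\mathrm{OPT}_k$ be the least error of any $k$-segment approximation.

An *incremental algorithm* outputs an $i$-segment approximation $L_i$ at iteration $i$, using only the samples drawn so far. Every cut of $L_{i-1}$ must be a cut of $L_i$. As in [16], the values may be re-estimated.

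For a set $A$ of cuts, let $c(A)=\sum_g(\mu_g-\nu_g)^2$ when each segment shows its true mean. Adding cuts never increases $c$. If a cut $x$ divides an interval $S$ into $X$ and $Y$, then for a vector $f$ we put
$$G_f(S,x)=\frac{|X||Y|}{|S|}\big(\bar f_X-\bar f_Y\big)^2,$$
where bars denote means. Splitting a segment $S$ at $x$ lowers $c$ by exactly $G_\mu(S,x)$. Up to the factor $1/m$, this is the *improvement potential* that *ISplit* maximizes.

### 2.3 Problem Statement

**Problem 1.** *Design an incremental algorithm such that, with probability $1-\delta$, every display satisfies $\mathrm{err}(L_k)\le O(\mathrm{OPT}_k)+\epsilon_k$, with $\epsilon_k$ as small as the schedule allows.*

We write $x\lesssim y$ if $x\le Cy$ for an absolute constant $C$.

## 3. VISUALIZATION ALGORITHMS

We first study the problem without sampling and derive two deterministic tools. We then define the algorithm, analyze it, and prove the lower bound.

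### 3.1 Case 1: Known Means

Greedy splitting has no constant-factor guarantee, and no algorithm achieves the factor one.

**Proposition 1.** *(a) On (1) with $\alpha=1/w$ and $w\ge2$, ISplit with exact means has $\mathrm{err}(L_3)\ge (w^2/12)\,\mathrm{OPT}_3$.*

*(b) On (1) with $\alpha=5/16$ and large $w$, every incremental algorithm has $\mathrm{err}(L_k)>2.3\,\mathrm{OPT}_k$ for some $k\in\{2,3\}$.*

*Proof.* We have $m\,\mathrm{OPT}_3\le2\alpha^2$ and $m\,\mathrm{OPT}_2\le2(1-\alpha)^2$. If the first cut is central, then $L_3$ leaves one half unsplit, at a cost of at least $\frac{w}{w+1}(1-\alpha)^2$.

(a) The central cut has $G=m(w+\alpha)^2/(w+1)^2$. Every other cut has $G\le mw/(w+2)$, which is smaller because $(w^2+2)(w+2)>w(w+1)^2$. Hence $m\,\mathrm{err}(L_3)\ge1/6$.

(b) A central first cut gives a ratio of at least $2.42-o(1)$ at $k=3$. Any other first cut leaves both middle groups with a whole outer run, at a cost of at least $2(1+\alpha^2)-o(1)$. The ratio at $k=2$ is then at least $281/121-o(1)$. □

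**Approach.** We choose *which* feature to reveal separately from *where* to cut. First we find the strongest local contrast that no existing cut touches. Then we zoom in, repeatedly moving to the strongest smaller contrast that stays clear of the current one's edges. In example (1), this descent leads to one of the two large jumps.

**Justification.** A *window* of radius $r$ and center $p$ is an interval $I=(p-r,p+r]\subseteq(0,m]$, where $r$ is a power of two and $r$ divides $p$. There are fewer than $2m$ windows. The *contrast* of a vector $f$ on $I$ is
$$H_f(I)=H_f(p,r)=\frac1{\sqrt{2r}}\Big(\sum_{g\in(p,p+r]}f_g-\sum_{g\in(p-r,p]}f_g\Big).$$
This is the inner product of $f$ with a unit vector supported on $I$, and it vanishes if $f$ is constant on $I$. Let $V_f(S)$ be the largest $|H_f(I)|$ over windows $I\subseteq S$, or $0$ if there are none.

The first tool says that windows control the value of every possible split.

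**Lemma 1.** *For every vector $f$, interval $S$ and cut $x$ inside $S$, we have $G_f(S,x)\le(80\,V_f(S))^2$.*

*Proof.* Write $V=V_f(S)$. Call $(jr,(j+1)r]$ *dyadic* if $j$ is an integer and $r$ is a power of two. Two adjacent dyadic intervals of length $r$ in $S$ form a window, so their means differ by at most $V\sqrt{2/r}$.

Let $R$ be the largest length of a dyadic interval in $S$. Subtract a constant from $f$ so that one such interval has mean zero. Let $\beta_r$ be the largest absolute mean of a dyadic interval of length $r$ in $S$. Three consecutive dyadic intervals of length $R$ would contain one of length $2R$. So there are at most two, and $\beta_R\le V\sqrt{2/R}$.

For $r<R$, each dyadic interval of length $r$ in $S$ is either a half of a dyadic interval of length $2r$ in $S$, or adjacent to such a half. Hence $\beta_r\le\beta_{2r}+\frac32V\sqrt{2/r}$. Downward induction gives $\beta_r\le8V/\sqrt r$.

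Any interval $X\subseteq S$ is a disjoint union of dyadic intervals, with at most two of each length. Therefore
$$\Big|\sum_{g\in X}f_g\Big|\le\frac{16V\sqrt{|X|}}{1-2^{-1/2}}\le55V\sqrt{|X|}.$$
Finally, $G_f(S,x)=|X|\bar f_X^2+|Y|\bar f_Y^2-|S|\bar f_S^2\le2\cdot55^2V^2$. □

Let $I$ be a window of radius $R\ge2$. A window is *deep in* $I$ if it has radius at most $R/2$, is contained in $I$, and avoids the first and last $\lfloor R/8\rfloor$ groups of $I$. The second tool says that moving to a deep window loses only a constant factor.

**Lemma 2.** *If $I$ has radius $R\ge2$ and $|H_f(I)|=V_f(I)=s$, then some window $I'$ deep in $I$ has $|H_f(I')|\ge s/23$.*

*Proof.* Direct expansion gives
$$\sqrt2\,H_f(p,2r)=H_f(p-r,r)+2H_f(p,r)+H_f(p+r,r).\tag{2}$$
If $R\le4$, the three windows on the right are deep, and one has absolute contrast at least $\sqrt2s/4$.

If $R\ge8$, apply (2) to $I$, then to the two outermost windows of radius $R/2$, and then to the two outermost windows of radius $R/4$. In the resulting expression for $H_f(I)$, only the two outermost windows of radius $R/8$ are not deep. Their coefficients sum to $1/\sqrt2$, so they contribute at most $s/\sqrt2$. The other coefficients are positive and sum to $\sqrt2+3+3/\sqrt2<6.54$. Since $(1-1/\sqrt2)/6.54>1/23$, the claim follows. □

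### 3.2 Case 2: Online Sampling

#### 3.2.1 Selecting the Split

**Approach.** We run the descent on estimated means and stop when the contrast nears the noise level. Cutting anywhere in the last window could add an error of order $\sigma^2\ln(m/\delta)/T_i$ at iteration $i$. These errors persist, and their sum can exceed our target by a logarithmic factor. We therefore *polish* the position of each cut with samples that have not been read before.

Let $\hat t_i$ be the largest power of two that is at most $t_i$. Iterations with the same $\hat t_i$ form an *epoch*. For each group $g$, let $y_g$ be the mean of its samples numbered in $(\hat t_i/2,\,3\hat t_i/4]$, and let $z_g$ be the mean of those numbered in $(3\hat t_i/4,\,\hat t_i]$. Each epoch thus has its own vectors $y$ and $z$, and all their entries are independent. Put
$$v_i=\frac{4\sigma^2}{\hat t_i}\le\frac{8\sigma^2}{t_i},\qquad\Lambda=\ln\frac{4m^3}{\delta},\qquad\eta_i=\sqrt{4v_i\Lambda}.$$
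The entries of $y-\mu$ and $z-\mu$ are sub-Gaussian with variance parameter $v_i$. Both $v_i$ and $\eta_i$ are non-increasing in $i$. A window is *free* if no existing cut is inside it.

> **Algorithm 1: *ZSplit*.** Start with one segment. At iteration $i=2,\dots,m$:
>
> 1. **Detect.** Let $I_0$ be a free window that maximizes $|H_y|$.
> 2. **Descend.** While the current window $I_\ell$ has radius greater than $1$ and $|H_y(I_\ell)|>230\eta_i$, let $I_{\ell+1}$ maximize $|H_y|$ among the windows deep in $I_\ell$. Call the last window $W=I_d=(p-R,p+R]$, and let $W^+=(p-3R,p+3R]$.
> 3. **Polish.** If $R=1$, or $W^+\not\subseteq(0,m]$, or some $z_g$ with $g\in W$ has already been read in this epoch, set $a_i=p$. Otherwise let $\theta$ be the mean of $y$ on $W^+$ and let $\varsigma\in\{\pm1\}$ be the sign of $H_y(W)$. Read $z$ on $W$, and let $a_i$ be a cut $x$ inside $W$ that minimizes
> $$\varsigma\sum_{g\in W,\ g\le x}(z_g-\theta).$$
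> 4. **Split.** Add the cut $a_i$.
>
> At every iteration, display the mean of $y$ on each segment.

Ties and the sign of zero are settled by any fixed rule. A free window always exists, because each unused cut is the center of a free window of radius $1$. The cut $a_i$ is inside $I_0$, so it is new.

**Justification.** Let $R_\ell$ be the radius of $I_\ell$ and let $s_\ell=|H_y(I_\ell)|$. The descent has three properties.

- **(D1)** $V_y(I_\ell)=s_\ell$ for all $\ell$, and $s_\ell/23\le s_{\ell+1}\le s_\ell$ for $\ell<d$.
- **(D2)** For $\ell<d$, we have $R_{\ell+1}\le R_\ell/2$, and $a_i$ is at distance more than $R_\ell/8$ from both endpoints of $I_\ell$.
- **(D3)** $s_\ell>230\eta_i$ for $\ell<d$. If $R_d>1$, then $s_d\le230\eta_i$.

For (D1), every window contained in $I_\ell$ was a candidate when $I_\ell$ was chosen, so $V_y(I_\ell)=s_\ell$ and Lemma 2 applies. Property (D2) holds because $a_i$ is inside $I_{\ell+1}$, which is deep in $I_\ell$. Property (D3) is the stopping rule.

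Let $\mathcal E$ be the event that, at every iteration $i$ and for every interval $S$,
$$\Big|\sum_{g\in S}(y_g-\mu_g)\Big|\le\eta_i\sqrt{|S|/2}.\tag{3}$$
There are at most $m^3$ such inequalities, and each fails with probability at most $2e^{-\Lambda}$. So $\Pr[\mathcal E]\ge1-\delta/2$. On $\mathcal E$, every window satisfies $|H_y(I)-H_\mu(I)|\le\eta_i$. Lemmas 3–6 below are deterministic statements on $\mathcal E$.

#### 3.2.2 Regularity of the Splits

Fix $n\ge2$ and let $A=\{a_2,\dots,a_n\}$. Let $\tau$ be the largest $|H_\mu(I)|$ over windows with no cut of $A$ inside, or $0$ if there are none. Thus $\tau$ measures the strongest feature that $L_n$ still hides. By Lemma 1, adding cuts to $A$ one at a time lowers $c$ by at most $(80\tau)^2$ each. Hence, for every set $B$ of cuts,
$$c(A)\le c(B)+(80\tau)^2\,|B\setminus A|.\tag{4}$$

Call the cut $a_i$ *reliable* if $\tau>K\eta_i$, where $K=460\cdot23^{14}$. The unreliable cuts, if any, form a prefix $a_2,\dots,a_j$. So their number $n_{\rm un}$ satisfies
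$$n_{\rm un}\,\tau^2\le K^2M,\qquad\text{where } M=\max_{2\le j\le n}j\,\eta_j^2 .\tag{5}$$

When we discuss a cut $a=a_i$, the symbols $y,z,\eta,I_\ell,R_\ell,s_\ell,d,W$ refer to iteration $i$. Suppose $a$ is reliable. The window that defines $\tau$ was free at iteration $i$, so $s_0\ge\tau-\eta>230\eta$. In particular, $d\ge1$ or $R_0=1$. With (D1)–(D3), this gives:

- **(D4)** For a reliable cut $a$, we have $s_0\ge\tau-\eta$ and $s_\ell>10\eta$ for all $\ell$. Moreover, $a$ is at distance more than $R_0/8$ from both endpoints of $I_0$.

Write $U(a,\rho)=(a-\rho,a+\rho]$. Let $r_a$ be the distance from $a$ to the nearest other point of $A\cup\{0,m\}$.

The next lemma is the reason for insisting on deep windows. It says that, down to the noise level, the contrast next to a cut is comparable to any free contrast in a much larger neighborhood.

**Lemma 3.** *Let $a$ be reliable and let $\rho\ge1$ be an integer. Let $q$ be the first index with $I_q\subseteq U(a,\rho)$, or $q=d$ if there is none.*

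*(a) Either $I_q\subseteq U(a,\rho)$, or else $q=d$, $R_d>1$ and $s_q\le230\eta$.*

*(b) $s_q\ge23^{-12}\min\{s_0,\ V_y(U(a,128\rho))\}$.*

*(c) If $\rho\ge r_a/4$, then $s_q\ge23^{-12}\tau/2>23^2\cdot230\eta$, and $I_q\subseteq U(a,\rho)$.*

*Proof.* If $R_d=1$, then $I_d=U(a,1)\subseteq U(a,\rho)$. With (D3), this proves (a).

If $q\le12$, the lower bounds on $s_q$ in (b) and (c) follow from (D1) and (D4). So suppose $q>12$. The cut $a$ is inside $I_{q-1}$, and $I_{q-1}\not\subseteq U(a,\rho)$. Hence $R_{q-1}>\rho/2$. By (D2), the window $I^*=I_{q-12}$ has radius more than $2^{10}\rho$ and contains $U(a,128\rho)$. By (D1), $s_q\ge23^{-12}V_y(I^*)$. This proves (b).

For (c), take $a'\in A\cup\{0,m\}$ with $|a-a'|=r_a\le4\rho$. This point is inside $I^*\subseteq I_0$, so it is not $0$, $m$ or an earlier cut. It is therefore a later cut. It is reliable, and its noise level is $\eta'\le\eta$.

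Let $I_0'$ be the first window in the descent for $a'$. The cut $a$ is not inside $I_0'$, so an endpoint of $I_0'$ lies within $r_a$ of $a'$. By (D4), $I_0'$ has radius less than $8r_a$. Hence $I_0'\subseteq U(a,17r_a)\subseteq I^*$. Also by (D4), $|H_\mu(I_0')|\ge\tau-2\eta'$. Thus $V_y(I^*)\ge\tau-3\eta\ge\tau/2$, which gives the bound on $s_q$.

For every value of $q$, the strict inequality in (c) follows from the choice of $K$, and the inclusion then follows from (a). □

**Lemma 4.** *If $a$ is reliable and $R_d>1$, then $W^+\subseteq U(a,r_a/2)$, and $a$ is chosen by the minimization in Step 3.*

*Proof.* Apply Lemma 3(c) with $\rho=r_a$. It gives $R_q\le r_a$ and $s_q>23^2\cdot230\eta\ge23^2s_d$. By (D1), $d\ge q+3$, and so $R_d\le r_a/8$. Hence $W\subseteq U(a,r_a/4)$ and $W^+\subseteq U(a,r_a/2)\subseteq(0,m]$.

An earlier cut $a'$ of the same epoch has the same $\eta$, so it is also reliable. If its iteration read $z$, then by the same argument it did so within $U(a',r_{a'}/4)$. That interval is disjoint from $U(a,r_a/4)$. So none of the exceptions in Step 3 applies. □

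#### 3.2.3 Comparing with the Optimum

**Approach.** We compare $A$ with an optimal set $B$ of cuts. A reliable cut that is far from $B$ exposes an error of order $\tau^2$ in the optimum, which pays for an optimal cut that we missed. A reliable cut that is close to a single optimal cut can replace that cut cheaply.

**Justification.** For each $k$, fix an optimal $k$-segment approximation, independently of the samples. Take $k\le n$. Let $B$ be the set of cuts of this approximation and $h$ its vector of values, so that $c(B)=\|\mu-h\|^2=m\,\mathrm{OPT}_k$. For $a\in A$, put
$$e_a=\sum_{g\in U(a,r_a)}(\mu_g-h_g)^2 .$$
Each group lies in at most two of the intervals $U(a,r_a)$, so
$$\sum_{a\in A}e_a\le2c(B).\tag{6}$$
On $\mathcal E$, every window $I\subseteq U(a,r_a)$ satisfies
$$|H_y(I)-H_h(I)|\le\sqrt{e_a}+\eta.\tag{7}$$

We sort the cuts $a\in A$ into three classes.

- $a$ is *far* if every cut of $B$ is at distance more than $r_a/4$ from $a$.
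- $a$ is *paired* if it is not far and exactly one cut of $B$ is inside $U(a,r_a/2)$. That cut is its *partner*.
- $a$ is *crowded* otherwise. In this case at least two cuts of $B$ are inside $U(a,r_a/2)$.

The intervals $U(a,r_a/2)$ are disjoint. So the class sizes satisfy
$$n-1=n_{\rm far}+n_{\rm pair}+n_{\rm crowd},\qquad k-1\ge n_{\rm pair}+2n_{\rm crowd}.$$
Subtracting gives $n_{\rm far}-n_{\rm crowd}\ge n-k\ge0$. Therefore
$$n_{\rm far}\ge n-k\qquad\text{and}\qquad|B|-n_{\rm pair}\le2n_{\rm far}.\tag{8}$$

**Lemma 5.** *If $a$ is reliable and far, then $\tau^2\lesssim e_a$.*

*Proof.* Let $\rho$ be the smaller of $r_a$ and the distance from $a$ to $B$. Then $\rho>r_a/4$, so Lemma 3(c) gives $I_q\subseteq U(a,\rho)$. The vector $h$ is constant on this interval, so $H_h(I_q)=0$. By (7),
$$\sqrt{e_a}\ge s_q-\eta\ge s_q/2\ge23^{-12}\tau/4.\qquad\square$$

Combining Lemma 5 with (5) and (6), we obtain
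$$(n_{\rm far}+n_{\rm un})\,\tau^2\lesssim c(B)+M.\tag{9}$$

For paired cuts, we need to measure the noise in the polishing step. Suppose iteration $i$ reads $z$, and exactly one cut $b$ of $B$ is inside $W$. With $J=h_{b+1}-h_b$, define
$$Z_i=\max_{x\text{ inside }W}\bigg\{|J|\,\Big|\sum_{g\in(\min(b,x),\,\max(b,x)]}(z_g-\mu_g)\Big|-\frac{|x-b|\,J^2}{8}\bigg\}.$$
In all other cases let $Z_i=0$. The variable $Z_i$ is nonnegative. It depends on $k$ but not on $n$.

**Lemma 6.** *Let $a=a_i$ be reliable and paired, with partner $b$, and let $J=h_{b+1}-h_b$. Then $|a-b|\,J^2\lesssim e_a+Z_i$.*

*Proof.* Let $\rho=|a-b|\le r_a/4$. We may assume that $\rho\ge1$ and $J\ne0$.

*Step 1: a bound in terms of $\eta$.* Let $S=U(b,\rho)\subseteq U(a,r_a/2)$. The only cut of $B$ inside $S$ is $b$, so $G_h(S,b)=\rho J^2/2$. By Lemma 1 and (7),
$$\sqrt\rho\,|J|\lesssim V_y(S)+\sqrt{e_a}+\eta .$$
No cut of $A$ is inside $S$, so $V_y(S)\le s_0$. Take $q$ as in Lemma 3. Part (b) of that lemma gives $V_y(S)\le23^{12}s_q$, and part (a) leaves two cases:

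- $I_q\subseteq U(a,\rho)$. Then $h$ is constant on $I_q$, and (7) gives $s_q\le\sqrt{e_a}+\eta$.
- $R_d>1$ and $s_q\le230\eta$.

In both cases $\rho J^2\lesssim e_a+\eta^2$. This proves the lemma when $e_a\ge\eta^2$.

*Step 2: the threshold $\theta$ separates the two levels.* Now let $e_a<\eta^2$. The first case is impossible, since $s_q>10\eta$ by (D4). So $R=R_d>1$. By Lemma 4, $a$ is polished, and $b$ is the only cut of $B$ that can be inside $W^+$.

By (7) and (D4), $H_h(W)$ has sign $\varsigma$ and absolute value more than $8\eta$. In particular, $b$ is inside $W$. If $u\le R$ is its distance to the nearer endpoint of $W$, then $H_h(W)=Ju/\sqrt{2R}$. Hence $J$ has sign $\varsigma$, and $|J|\sqrt{R/2}>8\eta$.

The cut $b$ lies in the middle third of $W^+$. So the mean of $h$ on $W^+$ lies between $h_b$ and $h_{b+1}$, at distance at least $|J|/3$ from each. By (3) and the Cauchy–Schwarz inequality, $\theta$ differs from this mean by at most $2\eta/\sqrt{6R}\le|J|/12$. Thus, for $g\in W$,
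$$\varsigma(h_g-\theta)\le-|J|/4\ \text{ if } g\le b,\qquad\varsigma(h_g-\theta)\ge|J|/4\ \text{ if } g>b .$$

*Step 3: the polished position.* Let $X$ be the set of $\rho$ groups between $a$ and $b$. The sum minimized by the algorithm is no larger at $a$ than at $b$. By Step 2, this forces $\rho|J|/4\le|\sum_{g\in X}(z_g-h_g)|$. Multiply by $|J|$ and write $z-h=(\mu-h)+(z-\mu)$. This gives
$$\frac{\rho J^2}{4}\le|J|\sqrt{\rho\,e_a}+Z_i+\frac{\rho J^2}{8}.$$
Since $|J|\sqrt{\rho\,e_a}\le\rho J^2/16+4e_a$, we conclude that $\rho J^2\le64e_a+16Z_i$. □

It remains to add up the polishing errors. We use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever reaches $x$ with probability at most $1/x$. The next lemma does not assume $\mathcal E$.

**Lemma 7.** *With probability at least $1-\delta/2$, for all $k$ and all $n\ge2$,*
$$\sum_{i=2}^nZ_i\le5\max_{2\le j\le n}j\eta_j^2 .$$

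*Proof.* Fix $k$. Let $\mathcal F_i$ be generated by the vectors $y$ of all epochs, together with the entries of $z$ read up to iteration $i$. The window $W$ of iteration $i$, the decision to read $z$, and the values $b$ and $J$ are determined by $\mathcal F_{i-1}$. The algorithm reads only new entries. So, given $\mathcal F_{i-1}$, their errors are independent and sub-Gaussian with variance parameter $v_i$.

Suppose $J\ne0$. Let $\Sigma_r$ be the sum of the first $r$ errors on one side of $b$ within $W$, taken with either sign. With $\lambda=|J|/(4v_i)$, the process
$$\exp\Big(\lambda\Sigma_r-\frac{\lambda^2v_ir}{2}\Big)=\exp\Big(\frac{|J|\Sigma_r-rJ^2/8}{4v_i}\Big)$$
is a supermartingale in $r$. Applying Ville's inequality for both sides and both signs gives $\Pr[Z_i>x\mid\mathcal F_{i-1}]\le4e^{-x/(4v_i)}$. Integrating yields $\mathbb E[e^{Z_i/(8v_i)}\mid\mathcal F_{i-1}]\le5$. This bound is trivial in the cases where $Z_i=0$.

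Since $v_i\le v_2$, Jensen's inequality gives $\mathbb E[e^{Z_i/(8v_2)}\mid\mathcal F_{i-1}]\le5^{v_i/v_2}$. Now apply Ville's inequality across iterations. With probability at least $1-\delta/(2m)$, for all $n$,
$$\sum_{i=2}^nZ_i\le8\ln5\sum_{i=2}^nv_i+8v_2\ln\frac{2m}{\delta}.$$
For $2\le i\le n$ we have $v_i\le M/(4i\Lambda)$, and $\sum_{i=2}^n1/i\le\ln n\le\Lambda$. So the right side is at most $(2\ln5+1)M\le5M$. A union bound over $k$ completes the proof. □

### 3.3 The Guarantee for *ZSplit*

**Theorem 1.** *There is an absolute constant $C$ with the following property. In the model of Section 2.1, for every $\mu$, every schedule and every $\delta\in(0,1)$, with probability at least $1-\delta$, ZSplit satisfies*
$$\mathrm{err}(L_n)\le\Big(1+\frac{Ck}{n}\Big)\mathrm{OPT}_k+C\sigma^2\ln(m/\delta)\,\psi_n$$
*for all $2\le n\le m$ and $1\le k\le n$. Apart from accumulating samples, each iteration uses $O(m)$ arithmetic operations.*

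*Proof.* Assume $\mathcal E$ and the event of Lemma 7, and fix $n$ and $k$. We first show that
$$c(A)\le\big(1+O(k/n)\big)\,c(B)+O(M).\tag{10}$$

If $n\ge2k$, then $n_{\rm far}\ge n/2$ by (8). By (9), $\tau^2\lesssim(c(B)+M)/n$. Now (4) gives (10).

If $n<2k$, it suffices to show that $c(A)\lesssim c(B)+M$. For each reliable paired cut $a$, move its partner $b$ to $a$. Give the groups between them the value that $h$ takes on the other side of $b$. These changes take place in the disjoint intervals $U(a,r_a/2)$. They produce a set of cuts $B'$ and a vector $h'$ that is constant on the segments of $B'$. By Lemma 6, (6) and Lemma 7,
$$\|h-h'\|^2\lesssim\sum_{a\in A}e_a+\sum_{i=2}^nZ_i\lesssim c(B)+M .$$
Hence $c(B')\le\|\mu-h'\|^2\lesssim c(B)+M$. By (8), $|B'\setminus A|\le2n_{\rm far}+n_{\rm un}$. Applying (4) to $B'$ and then using (9) gives $c(A)\lesssim c(B)+M$. This proves (10).

The display shows means of $y$ in place of means of $\mu$. Summing over its $n$ segments $S$ and using (3),
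$$m\,\mathrm{err}(L_n)=c(A)+\sum_S|S|(\bar y_S-\bar\mu_S)^2\le c(A)+n\eta_n^2/2.\tag{11}$$
Finally, $n\eta_n^2\le M\le32m\sigma^2\Lambda\psi_n$ and $\Lambda\le5\ln(m/\delta)$. The error bound follows.

For the running time, prefix sums give each contrast and each test of freeness in constant time. A window of radius $R$ contains $O(R)$ windows, and the radii at least halve along the descent. Polishing is a single scan. □

### 3.4 Deriving a Lower Bound

**Approach.** We hide about $k/2$ spikes that are too faint to locate at iteration $j$. Most of the cuts placed by then are wasted. Each wasted cut leaves a true jump missing at iteration $k$, however many samples arrive in between.

**Theorem 2.** *Fix $\gamma\in(0,1)$, let $m$ be sufficiently large in terms of $\gamma$, and let $3\le k\le m^{1-\gamma}$. Take any schedule and any incremental algorithm, which may be randomized and may know $k$. There is a $\mu$ with $\mathrm{OPT}_k=0$ such that, under Gaussian samples of variance $\sigma^2$, with probability at least $0.9$,*
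$$\mathrm{err}(L_k)\ge\frac{\gamma^2}{3200}\,\sigma^2\psi_k\ln m .$$

*Proof.* Choose $j\in\{2,\dots,k\}$ with $\psi_k=j/T_j$, and put $\beta^2=\gamma^2\sigma^2\ln m/(200\,t_j)$. Form $\kappa=\lfloor(k-1)/2\rfloor$ disjoint regions. Each consists of $Q=\lfloor m/(4\kappa)\rfloor\ge m^\gamma/4$ disjoint *slots* of four consecutive groups.

In each region, independently choose a uniformly random slot and give it the means $(0,\beta,0,0)$. If $k$ is even, use $(0,\beta,-\beta,0)$ in the last region. All other means are zero. Then $\mu$ has exactly $k-1$ jumps. Each has size at least $\beta$ and is inside a chosen slot.

Let $P$ be the joint law of $\mu$, the samples and the algorithm's coins. Let $P_x$ be this law conditioned on slot $x$ being chosen. Take two slots $x,x'$ in the same region, and consider the samples available at iteration $j$. Under $P_x$, their log-likelihood ratio of $P_x$ to $P_{x'}$ is Gaussian with mean $\Delta^2/2$ and variance $\Delta^2$, where
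$$\Delta^2\le4\beta^2t_j/\sigma^2=\gamma^2\ln m/50 .$$
Except with probability $1/m$, it is at most $\Delta^2/2+\Delta\sqrt{2\ln m}\le(\gamma/4)\ln m$.

Let $E_x$ be the event that a cut of $L_j$ is inside slot $x$. It follows that $P_x(E_x)\le m^{\gamma/4}P_{x'}(E_x)+1/m$. Averaging over $x'$ gives
$$P_x(E_x)\le m^{\gamma/4}P(E_x)+1/m .$$
Also $\sum_xP(E_x)\le j-1$, where the sum is over all slots. A chosen slot contains at most three jumps. So the expected number of cuts of $L_j$ that lie at jumps is at most
$$\frac3Q\sum_xP_x(E_x)\le\frac{3\big((j-1)m^{\gamma/4}+1\big)}{Q}\le\frac{j-1}{20}$$
for large $m$. By Markov's inequality, with probability at least $0.9$, at least $(j-1)/2\ge j/4$ cuts of $L_j$ are not at jumps.

These cuts remain in $L_k$, which has only $k-1$ cuts. So $L_k$ misses at least $j/4$ jumps. The two groups at a missed jump have total squared error at least $\beta^2/2$, and each group borders at most two jumps. Hence $\mathrm{err}(L_k)\ge j\beta^2/(16m)$, which is the stated bound. By averaging, some fixed $\mu$ attains it with probability at least $0.9$. □

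### 3.5 Choosing the Schedule

Take $\gamma$ and $\delta\le1/2$ constant, with $m$ and $k$ as in Theorem 2. Together, the two theorems show that the best achievable error of $L_k$ on inputs with $\mathrm{OPT}_k=0$ is
$$\Theta\big(\sigma^2\psi_k\ln m\big)$$
for every schedule. We draw three consequences.

**Non-increasing batches.** Suppose the batch sizes $T_i-T_{i-1}$ never increase, where $T_0=0$. The constant, linearly decreasing, geometrically decreasing and all-upfront schedules of [16] are of this kind. Then $\psi_k=k/T_k$. An unrestricted estimator that knows $k\ge3$ and sees all $T_k$ Gaussian samples has minimax expected error $\Theta(\sigma^2k\ln(em/k)/T_k)$ on these inputs [7]. So in our range of $k$, *ZSplit* attains the unrestricted rate while obeying the refinement rule.

**Growing batches.** If $T_i=2^{i-1}T_1$, then $\psi_k=1/T_1$ for every $k\ge2$. Throughout the range of Theorem 2, the worst-case error of $L_k$ stays at order $\sigma^2\ln m/T_1$, while the unrestricted error falls exponentially in $k$. Later samples cannot make up for a poorly informed start.

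**A fixed target.** Theorem 1 immediately gives the following.

**Corollary 1.** *Let $N=C\sigma^2\ln(m/\delta)/\epsilon$ and $t_i=4+\lceil iN/m\rceil$. By iteration $n$, ZSplit has drawn at most $5m+nN$ samples. With probability at least $1-\delta$, for all $n\ge2$ and $k\le n$,*
$$\mathrm{err}(L_n)\le(1+Ck/n)\,\mathrm{OPT}_k+\epsilon .$$

Conversely, Theorem 2 shows that additive error $\epsilon$ at iteration $k$ requires $T_j=\Omega(j\sigma^2\ln m/\epsilon)$ at *every* iteration $2\le j\le k$. So in its range, sampling at a constant rate is optimal at every iteration, up to constants and the initial $O(m)$ samples.

### 3.6 Extensions

**A certificate for the viewer.** On $\mathcal E$, the value that $L_n$ shows on a segment $S$ is within $\eta_n/\sqrt{2|S|}$ of the true mean of $S$. Let $\hat s$ be the largest $|H_y|$ among the windows that are still free after iteration $n$, or $0$ if there are none. Then $\tau\le\hat s+\eta_n$. By (4) and (11), for every $k\le m$,
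$$\mathrm{err}(L_n)\le\mathrm{OPT}_k+\frac{6400(k-1)(\hat s+\eta_n)^2+n\eta_n^2/2}{m}.$$
The last term can be computed from the samples. Since $\mathcal E$ covers all iterations, the bound is valid whenever the viewer decides to stop.

**A fixed sample.** Under the all-upfront schedule, the whole sequence of splits takes $O(m\log m)$ time. Sort the windows once by $|H_y|$. After each cut, mark the at most two windows of each radius that it is inside. A descent and its polishing take $O(R_0)$ time, no window serves as $I_0$ twice, and the radii of all windows sum to $O(m\log m)$.

## 4. RELATED WORK

**Incremental Visualization.** Online aggregation [9] reports running estimates as samples arrive. The refinement model, the error measure and the question of how to schedule samples are due to Rahman et al. [16]. For bounded means, they obtain a one-step guarantee from $O(m+\sigma^2\ln(m/\delta)/\epsilon^2)$ samples per iteration. Our benchmark is the global optimum, and we do not claim their one-step guarantee for *ZSplit*. Proposition 1(a) shows that exact one-step optimality and a constant global factor are incompatible.

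**Incremental and Hierarchical Clustering.** Guarantees for all levels of a hierarchy were developed by Dasgupta and Long [5], Mettu and Plaxton [15], and Lin et al. [14]. Arutyunova and Röglin [3] study the best possible factors. Großwendt, Röglin and Schmidt [8] prove a constant factor for Ward's method on the line, which covers sorted sequences of known means. These results assume exact access to the input from the start. Our descent, and the strategy of charging each choice to a nearby part of the optimum's cost, are modeled on the online median algorithm of [15].

**Segmentation for One Value of $k$.** Dynamic programming finds an optimal segmentation [11], and faster approximations are known [10, 17, 18]. The merging algorithms of Acharya et al. [1, 2] run in near-linear time but use more than $k$ pieces. Least-squares estimators attain the minimax rate [7, 13]. These guarantees do not require solutions for different $k$ to be nested.

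**Change-Point Detection.** Wild binary segmentation [6], narrowest-over-threshold selection [4] and seeded binary segmentation [12] search local intervals for large contrasts. Their theory concerns the recovery of piecewise-structured signals under conditions on the sizes and spacing of the changes. Our windows are essentially the seeded intervals of [12], and our detection step is a version of their greedy selection.

Coarse-to-fine tracking of features goes back to Witkin [20]. Local re-estimation of change-points is also standard. In particular, Verzelen et al. [19] show that a detectable change-point can be located without a logarithmic loss, and our polishing step uses the same phenomenon. Identity (2) is the refinement relation of the linear B-spline, and Lemma 1 is a discrete inequality of Marchaud type.

## 5. CONCLUSIONS

Under equal sampling of sub-Gaussian groups, a trendline can commit to one split per iteration and remain within a constant factor of the best segmentation of the same size, plus a sampling term. For $3\le k\le m^{1-\gamma}$, that term is optimal for every schedule, and it is governed by the single quantity $\max_{2\le j\le k}j/T_j$.

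Several questions remain. Our proof carries factors as large as $23^{28}$, while our lower bound on the approximation factor is only $2.3$. We have not evaluated *ZSplit* experimentally. The lower bound does not cover $k$ close to $m$, or algorithms that choose adaptively which groups to sample.

## APPENDIX

## A. HEATMAPS

An incrementally improving heatmap is a sequence of partitions of a grid into rectangular blocks, each refining the previous one, with one value per block. Let $\mathrm{OPT}_k$ now denote the least squared error of a partition into at most $k$ blocks obtained by recursive splitting. We use unnormalized errors, which does not affect ratios. Let $\varphi=(1+\sqrt5)/2$.

**Theorem 3.** *For every $\Gamma\ge1$ and $1\le\alpha<\varphi$, there is a grid of known means with the following property. No incrementally improving heatmap contains, for every $k$, a display with at most $\Gamma k^\alpha$ blocks and error at most $\Gamma\,\mathrm{OPT}_k$.*

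*Proof.* Take $w$ large, $b=\lceil w^{\varphi-1}\rceil$, and an integer $\ell>2\Gamma bw^2$. The grid has $w$ columns. Its rows form $b+1$ *bands* of height $\ell$, separated by $b$ *stripes* of height $w$. In a band the mean is $(-1)^{\text{column}}$, and in a stripe it is $(-1)^{\text{row}}$.

Splitting into columns shows that $\mathrm{OPT}_w\le4bw^2$. Splitting each band into columns and each stripe into rows shows that $\mathrm{OPT}_{k'}=0$ for $k'=(2b+1)w$. Suppose that one sequence contains suitable displays $P$ for $k=w$ and $P'$ for $k=k'$.

A block of width at least two has error at least $2$ in every band row that it meets. The error of $P$ is less than $2\ell$. So each band has a row that meets only blocks of width one. Mark one such row in each band.

Call a pair consisting of a column and a stripe *joined* if the column's cells in the two neighboring marked rows lie in the same block of $P$. The number of pairs that are not joined is at most the number of blocks of $P$. For large $w$, this is at most $\Gamma w^\alpha\le bw/2$. So at least $bw/2$ pairs are joined.

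The finer of $P$ and $P'$ refines $P$, and the means are constant on each of its blocks. For a joined pair, the stripe's cells in that column lie in one width-one block of $P$ and alternate in sign. So the $w-2$ interior cells are single-cell blocks of the finer partition. That partition therefore has at least $bw(w-2)/2=\Omega(w^{\varphi+1})$ blocks.

By assumption, it has at most $\Gamma(k')^\alpha=O(w^{\varphi\alpha})$ blocks. Since $\varphi\alpha<\varphi^2=\varphi+1$, this is a contradiction for large $w$. □
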